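# Global optimality conditions and a sharp tractability threshold for mixed integer nonlinear programming problems with random linear terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $f(x)+c^Tx$ over a box with continuous and integer variables. The function $f$ is twice continuously differentiable, and the $c_i$ are independent random variables with densities at most $\varphi$. Let $\lambda$ bound $\varphi$ times the off-diagonal row sums of the entrywise Hessian bounds, weighted by the ranges of the variables. For fixed $\lambda<1$ we give necessary global optimality conditions that are, with high probability, also sufficient: exactly in the integer variables and up to $\varepsilon$ in the continuous ones. They can be checked in time quasi-polynomial in the dimension, the ranges, the diagonal Hessian bounds and $1/\varepsilon$. If all variables are integer with bounded ranges, a randomized polynomial time method finds the global minimizer with high probability. No convexity or sparsity is assumed. For every $\lambda>1$ no such method exists, even for binary quadratic problems, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

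**Keywords:** Global optimality conditions; Mixed integer nonlinear programming; Random linear terms; Computational threshold

(2020 MSC 90C26, 90C11, 90C46, 68Q87)

## 1 Introduction

We study the bound constrained mixed integer nonlinear program

$$(\text{MINP})\begin{cases}\min\ F(x)=f(x)+c^Tx,\\ \text{s.t. } x_i\in S_i=[u_i,v_i],\ i\in M,\\ \phantom{\text{s.t. }} x_j\in S_j=\{u_j,u_j+1,\dots,v_j\},\ j\in N,\end{cases}$$

where $M,N$ partition $\{1,\dots,n\}$, the ranges $r_i=v_i-u_i$ are positive, and $u_j,v_j$ are integers for $j\in N$. The function $f$ is twice continuously differentiable near $\bar S=\prod_i[u_i,v_i]$. Let $(a_{ij})$ be a symmetric matrix with $|\partial_i\partial_jf|\le a_{ij}$ on $\bar S$. Our proofs use only that $f$ is continuously differentiable and

$$|\partial_if(x)-\partial_if(y)|\le\sum_j a_{ij}|x_j-y_j|,\qquad x,y\in\bar S. \tag{1}$$

In all probabilistic statements $f$ is fixed, the $c_i$ are independent with densities at most $\varphi$, and $\lambda$ is a number such that

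$$\varphi\sum_{j\ne i}a_{ij}r_j\le\lambda\qquad\text{for all } i. \tag{2}$$

The diagonal does not enter (2), so the separable part of $f$ may be arbitrarily nonconvex.

Beck and Teboulle [1] gave global optimality conditions for binary quadratic problems, and Jeyakumar, Rubinov and Wu [2] treated quadratic problems on a box. Quan and Li [3] obtained a necessary condition and a sufficient condition for MINP by bounding the Hessian above and below by diagonal matrices. These two conditions do not meet. In the worst case one cannot expect efficiently checkable conditions to meet, since MINP is NP-hard however small the $a_{ij}$ are. Exact worst-case results impose structure, for instance on the number of integer variables [4, 5] or on the interaction graph [6].

Random data offer another route. Beier and Vöcking [7] and Röglin and Vöcking [8] related the smoothed complexity of linear integer programs to pseudopolynomial solvability. The work closest to ours is that of Gamarnik, Goldberg and Weber [9]. They found near-optimal solutions for random pairwise objectives with finite domains on graphs of bounded degree, when the couplings are small enough. Helmuth *et al.* [10] approximated the partition function of the Ising model with strong random fields on such graphs. For approximate counting, Weitz [11] and Sly [12] located an exact boundary between easy and hard instances. To our knowledge, no such boundary was known for exact minimization with random linear terms.

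In this paper we show that the boundary is $\lambda=1$. Section 2 gives a hierarchy of necessary conditions, valid for every $c$. Section 3 shows that for $\lambda<1$ a logarithmic level is sufficient with high probability, up to a prescribed accuracy in the continuous variables. Section 4 gives an exact polynomial time method for fixed $\lambda<1$ and integer variables of bounded range. It allows dense Hessians and interactions of any order. Section 5 proves hardness for every $\lambda>1$. Unless stated otherwise, running times count real arithmetic operations, comparisons, roundings, random draws and evaluations of $f$ or $\nabla f$, with $\varphi$ and $(a_{ij})$ given.

## 2 Necessary global optimality conditions for MINP

We begin with notation. Let $S=\prod_iS_i$, and let $|I|$ denote the length of an interval $I$. A *state* $X$ consists of a set of *pinned* indices and a closed interval $X_j\subseteq[u_j,v_j]$ for each pinned $j$. The other indices are *free*. The state with no pinned index is written $\varnothing$.

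An *$X$-minimizer* is a point obtained by choosing real values $x_j\in X_j$ for the pinned indices and then minimizing $F$ over the free variables $x_i\in S_i$. We write $X\preceq X'$ if $X'$ arises from $X$ by enlarging pinned intervals and by pinning some free indices $j$ to the whole of $[u_j,v_j]$.

Fix an integer $K\ge1$ and divide each $[u_i,v_i]$ into $K$ equal closed *cells*. We define intervals $I_t(X,i)$ recursively. If $i$ is pinned, let $I_t(X,i)=X_i$. If $i$ is free, let $I_0(X,i)=[u_i,v_i]$.

Now let $i$ be free and $t\ge1$. For a cell $C$ of $[u_i,v_i]$, let $X^C$ be $X$ with $i$ pinned to $C$. Let $y^C$ be the center of the box $Y^C=\prod_jI_{t-1}(X^C,j)$. For $s$ in the interior of $C$ put

$$g^\pm(s)=\partial_if(y^C)\pm\frac12\sum_{j=1}^na_{ij}\,|I_{t-1}(X^C,j)|,$$

and let $h^\pm(s)=\int_{u_i}^sg^\pm$. Define

$$I_t(X,i)=\Big[\min\operatorname*{argmin}_{s\in S_i}\big(h^+(s)+c_is\big),\ \max\operatorname*{argmin}_{s\in S_i}\big(h^-(s)+c_is\big)\Big].$$

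By induction, the intervals of a state do not depend on $c_j$ for pinned $j$. In particular, $h^\pm$ do not depend on $c_i$.

**Theorem 2.1** (Necessary global optimality condition) Let $c\in\mathbf R^n$, $t\ge0$ and $K\ge1$.

(a) Every $X$-minimizer $x$ satisfies $x_i\in I_t(X,i)$ for all $i$. In particular, every global minimizer $\bar x$ of MINP satisfies

$$[\mathrm{NC}]\qquad \bar x_i\in I_t(\varnothing,i),\quad i=1,\dots,n.$$

(b) If $X\preceq X'$, then $I_t(X,i)\subseteq I_t(X',i)$ for all $i$.

**Proof** We use a standard comparison principle (cf. [13]) for continuous functions on $S_i$.

$(*)$ If $h_1-h_2$ is nondecreasing, then no minimizer of $h_1$ exceeds the largest minimizer of $h_2$, and no minimizer of $h_2$ is below the smallest minimizer of $h_1$.

Indeed, if $b$ is the largest minimizer of $h_2$ and $s>b$, then $h_1(s)-h_1(b)\ge h_2(s)-h_2(b)>0$. The second assertion is symmetric.

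(a) We use induction on $t$. Only the case of free $i$ and $t\ge1$ needs proof. Keep the pinned coordinates of $x$ fixed. For real $s\in[u_i,v_i]$, let $V(s)$ be the minimum of $F(z)-c_iz_i$ over the other free variables, with $z_i=s$. Then $V$ is Lipschitz, and $x_i$ minimizes $V(s)+c_is$ over $S_i$.

Suppose $V$ is differentiable at an interior point $s$ of a cell $C$, and let $z$ attain $V(s)$. Varying only $z_i$ gives a differentiable majorant of $V$ that touches it at $s$. Hence $V'(s)=\partial_if(z)$. The point $z$ is an $X^C$-minimizer, so $z\in Y^C$ by induction. By (1),

$$g^-(s)\le V'(s)\le g^+(s).$$

Thus $V-h^-$ and $h^+-V$ are nondecreasing, and $(*)$ gives $x_i\in I_t(X,i)$.

(b) The claim is clear if $t=0$ or if $i$ is pinned in $X'$. Otherwise $X^C\preceq X'^C$, so $Y^C\subseteq Y'^C$ by induction. In each coordinate, the centers of these boxes differ by at most half the difference of their side lengths. So (1) gives $g'^-\le g^-\le g^+\le g'^+$, where primes refer to $X'$. Now $(*)$ gives the inclusion. ∎

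***Remark* 1** The functions $h^\pm$ take the place of the one-variable quadratic estimators of [3]. They estimate the objective after the other variables have been re-optimized. The recursion is related to the cavity recursions of [9, 11]. Pinning integer variables at fractional values is what lets it handle general smooth objectives.

**Example 2.2** Consider

$$\min\ -4x_1x_2+x_1+3.5x_2,\qquad x_1\in[0,1],\ x_2\in\{0,1\}.$$

Here $c=(1,3.5)^T$, $a_{12}=4$ and $a_{11}=a_{22}=0$. The point $(1,1)^T$ satisfies the necessary condition of [3, Theorem 2.1].

Take $K=5$ and pin $x_1$. Then $I_1(\varnothing^C,2)$ is $\{0\}$ on the first four cells and $[0,1]$ on the last. So for $x_1$ at level 2 we have $g^-=0$ on $(0,0.8)$ and $g^-=-4$ on $(0.8,1)$. Hence $I_2(\varnothing,1)=\{0\}$, and [NC] rejects $(1,1)^T$.

## 3 Sufficient global optimality conditions for MINP

In this section we show that the intervals shrink geometrically when $\lambda<1$. Put

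$$w_t(X,i)=\frac{|I_t(X,i)|}{r_i},\qquad d=\max_i\varphi a_{ii}r_i,\qquad R=1+\sum_ir_i.$$

Let $B_{ij}=\varphi a_{ij}r_j$ for $i\ne j$, and $B_{ii}=0$. By (2), the row sums of $B$ are at most $\lambda$. Let $\mathbb E_i$ denote expectation over $c_i$ alone.

**Lemma 3.1** If $i$ is free in $X$ and $t\ge1$, then

$$\mathbb E_i\,w_t(X,i)\le\frac1K\sum_C\sum_jB_{ij}\,w_{t-1}(X^C,j)+\frac dK. \tag{3}$$

**Proof** Let $\psi_\pm(\gamma)=\min_{s\in S_i}(h^\pm(s)+\gamma s)$. These functions are concave and Lipschitz. For almost every $\gamma$, the minimizer is unique and equals $\psi_\pm'(\gamma)$. So for almost every value $\gamma$ of $c_i$,

$$|I_t(X,i)|=\psi_-'(\gamma)-\psi_+'(\gamma)\ge0.$$

For large positive $\gamma$ we have $\psi_\pm(\gamma)=\gamma u_i$. For large negative $\gamma$ we have $\psi_\pm(\gamma)=h^\pm(v_i)+\gamma v_i$. Therefore

$$\mathbb E_i|I_t(X,i)|\le\varphi\int_{\mathbf R}(\psi_-'-\psi_+')=\varphi\big(h^+(v_i)-h^-(v_i)\big)=\frac{\varphi r_i}{K}\sum_C\sum_ja_{ij}|I_{t-1}(X^C,j)|.$$

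Divide by $r_i$ and use $|I_{t-1}(X^C,i)|=r_i/K$. ∎

**Theorem 3.2** (Sufficient global optimality condition)

(a) Let $0\le\varepsilon<1$, and suppose that $\bar x\in S$ satisfies

$$[\mathrm{SC}]\qquad \bar x_i\in I_t(\varnothing,i)\ \text{ for all } i,\qquad\sum_i|I_t(\varnothing,i)|\le\varepsilon.$$

Then every global minimizer $x^*$ satisfies $x_j^*=\bar x_j$ for $j\in N$ and $\|x^*-\bar x\|_1\le\varepsilon$. If $M=\varnothing$ or $\varepsilon=0$, then $\bar x$ is the unique global minimizer.

(b) Let $\lambda<1$ and $\varepsilon,\delta\in(0,1)$, and take

$$t=\Big\lceil\frac1{1-\lambda}\ln\frac{2R}{\varepsilon\delta}\Big\rceil,\qquad K=\Big\lceil\frac{2R(1+d)}{(1-\lambda)\varepsilon\delta}\Big\rceil.$$

With probability at least $1-\delta$, conditions [NC] and [SC] are equivalent for all $\bar x\in S$. Both can be checked in $(nK)^{O(t)}$ operations.

**Proof** (a) By Theorem 2.1, $x^*$ and $\bar x$ both lie in $\prod_iI_t(\varnothing,i)$. So $\|x^*-\bar x\|_1\le\varepsilon<1$, and their integer coordinates agree.

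(b) We claim that every state whose pinned intervals are cells satisfies

$$\mathbb E\,w_t(X,i)\le\lambda^t+\frac{1+d}{(1-\lambda)K}\qquad\text{for all } i \text{ and } t.$$

This is clear if $t=0$ or $i$ is pinned. Otherwise it follows from (3) by induction on $t$.

With the stated $t$ and $K$ we obtain $\mathbb E\sum_i|I_t(\varnothing,i)|\le\varepsilon\delta$. By Markov's inequality, the sum is at most $\varepsilon$ with probability at least $1-\delta$.

The recursion has depth $t$ and makes at most $nK$ calls at each node. The functions $h^\pm$ are linear on each cell, so only the first and last points of $S_i$ in each cell need to be examined. ∎

***Remark* 2** Theorem 2.1 and part (a) hold for every $c$, so the test never certifies a wrong answer. When $M=\varnothing$, part (b) says that [NC] is, with probability at least $1-\delta$, necessary and sufficient for global optimality. The hypothesis $\lambda<1$ is an averaged, zero temperature analogue of Dobrushin's uniqueness condition [14].

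**Example 3.3** In Example 2.2, pin $x_2$. On the five cells, $I_1(\varnothing^C,1)$ equals $\{0\},[0,1],\{1\},\{1\},\{1\}$. Thus $h^-(1)=-3.2>-3.5$, and $I_2(\varnothing,2)=\{0\}$. Condition [SC] holds at the origin with $\varepsilon=0$.

The sufficient condition of [3, Theorem 3.1] fails there. It requires a positive semidefinite matrix with off-diagonal entry $-4$ and diagonal entries at most $2$ and $7$.

## 4 A polynomial time global optimization method

We now turn from quasi-polynomial verification to polynomial time solution.

**Theorem 4.1** Fix $\lambda<1$ and an integer $q\ge1$. There is a randomized algorithm with the following property. For every problem MINP satisfying (2), with $M=\varnothing$ and all $r_i\le q$, and for every $\delta\in(0,1/2)$, it uses $(n/\delta)^{O(1)}$ operations and returns the global minimizer with probability at least $1-\delta$. The probability is over $c$ and the choices of the algorithm. The exponent depends only on $\lambda$ and $q$.

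After multiplying $F$ by $\varphi$, we may assume $\varphi=1$. We may also assume $\lambda\ge1/4$ and $n\ge2$. Almost surely $F$ takes distinct values on $S$.

Let $x^k$ minimize $F$ over the points of $S$ with $x_j=u_j$ for all $j>k$. Then $x^0=(u_1,\dots,u_n)^T$, and $x^n$ is the global minimizer. Put

$$D_k=\{j<k:\ x_j^k\ne x_j^{k-1}\}.$$

We first show that $D_k$ is small, and then show how to find a small set containing it. The first step adapts the tree-graph method of Aizenman and Newman [15].

**Lemma 4.2** There is $\kappa=\kappa(\lambda,q)$ such that $\Pr(|D_k|\ge m)\le4e^{-m/(2\kappa)}$ for all $k$ and $m$.

**Proof** For $k\in W\subseteq\{1,\dots,k\}$, let $X_W$ be the state that pins each $j>k$ to $\{u_j\}$ and each $j\in W$ to $[u_j,v_j]$. Put

$$Z(W)=\sum_{j\le k}w_n(X_W,j)\le n.$$

This quantity does not depend on $c_j$ for $j\in W$. It increases with $W$ by Theorem 2.1(b). Both $x^{k-1}$ and $x^k$ are $X_{\{k\}}$-minimizers, so Theorem 2.1(a) gives

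$$|D_k|\le qZ(\{k\})\qquad\text{for every } K.$$

Fix $m\ge1$ and write $\Phi(W)=Z(W)^{m-1}$. The constants in $O(1/K)$ below may depend on everything except $K$.

Let $X$ arise from $X_W$ by pinning a further set $Q$ to cells. Let $j$ be free in $X$, and put $t=n-|Q|\ge1$ and $W'=W\cup Q\cup\{j\}$. We have $\Phi(W\cup Q)\le\Phi(W')$, and $\Phi(W')$ does not depend on $c_j$. Hence (3) gives

$$\mathbb E\big[w_t(X,j)\Phi(W\cup Q)\big]\le\frac1K\sum_C\sum_lB_{jl}\,\mathbb E\big[w_{t-1}(X^C,l)\Phi(W')\big]+O(1/K).$$

The factor $w_{t-1}(X^C,l)$ equals $0$ for $l>k$, equals $1/K$ for $l\in Q$, and equals $1$ for $l\in W$. For free $l$ we apply the same inequality again, with $Q\cup\{j\}$ in place of $Q$. Starting from $Q=\varnothing$, we obtain

$$\mathbb E\big[w_n(X_W,j)\Phi(W)\big]\le\sum_\gamma B(\gamma)\,\mathbb E\,\Phi(W\cup\gamma)+O(1/K). \tag{4}$$

Here $\gamma=(j_0,\dots,j_\ell)$ runs over the sequences of distinct indices in $\{1,\dots,k\}$ that start at $j$ and meet $W$ exactly in $j_\ell$. The weight is $B(\gamma)=B_{j_0j_1}\cdots B_{j_{\ell-1}j_\ell}$. For $j\in W$, inequality (4) holds with the single sequence having $\ell=0$.

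Since $r_iB_{ij}=r_jB_{ji}$ and $1\le r_i\le q$, the column sums of $B^\ell$ are at most $q\lambda^\ell$. Define

$$\mu_m(w)=\limsup_{K\to\infty}\max_{|W|\le w}\mathbb E\,Z(W)^m.$$

Summing (4) over $j$ gives

$$\mu_m(w)\le qw\sum_{\ell\ge0}\lambda^\ell\mu_{m-1}(w+\ell),\qquad\mu_0=1.$$

Iterating this inequality gives

$$\mu_m(1)\le q^m\sum_{\ell_1,\dots,\ell_m\ge0}\lambda^{\ell_1+\dots+\ell_m}(1+\ell_1+\dots+\ell_m)^m.$$

Let $\theta=\frac12\ln(1/\lambda)$, so that $e^\theta\le2$. Using $y^m\le m!\,\theta^{-m}e^{\theta y}$, we find

$$\mathbb E|D_k|^m\le2\,m!\,\kappa^m,\qquad\kappa=\frac{q^2}{\theta(1-\sqrt\lambda)}.$$

Thus $\mathbb E\,e^{|D_k|/(2\kappa)}\le4$, and Markov's inequality applies. ∎

Trying all sets of logarithmic size would still take $n^{\Theta(\log n)}$ steps. Instead we draw a random set, as in random separation [16], and prune it. The pruning merges clusters along randomly chosen weighted edges, a device known from Karger's contraction algorithm [17].

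Put $b_{ij}=a_{ij}+1/n$ for $i\ne j$, and $b_{ii}=0$. The row sums of $(b_{ij})$ are at most $2$. Let $L=\lceil\log_2n\rceil$ and $p=1/(3200q^3)$.

**Procedure PRUNE.** The input is $k$ and $x=x^{k-1}$. Form $U_0$ by including each $j<k$ independently with probability $p$, and set $U=U_0$.

A *pass* on $U$ starts with the singletons of $U$ as *ordinary clusters*, each with its element as *root*, and with one *special cluster* $\{k\}$. It repeats the following steps.

1. If no ordinary cluster has size at most $L$, stop and return $U$. Otherwise let $A$ be a smallest ordinary cluster, with ties broken by the least root. Let $\rho$ be its root.

2. Compute
$$\beta=\sum_{i\in A}\ \sum_{j\in(U\cup\{k\})\setminus A}b_{ij},$$
$$\Delta=\min\{F(z)-F(x):\ z\in S,\ z=x\text{ outside }A,\ z_\rho\ne x_\rho\}.$$
If $\Delta>q^2\beta$, delete $\rho$ from $U$ and start a new pass.

3. Otherwise choose $(i,j)$ with $i\in A$ and $j\in(U\cup\{k\})\setminus A$, with probability $b_{ij}/\beta$. Merge $A$ into the cluster of $j$. That cluster keeps its root, or remains special.

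The procedure performs at most $n^2$ tests, each over at most $(q+1)^L$ points. It therefore takes polynomial time.

**Lemma 4.3** Let $U$ be the set returned by PRUNE.

(a) If $D_k\subseteq U_0$, then $D_k\subseteq U$.

(b) $\Pr(|U|=m)\le2^{-m}$ for every $m\ge1$.

**Proof** (a) Let $x'=x^k$. Consider a test with $\rho\in D_k$, made while the current set $U$ contains $D_k$. Let $z$ equal $x'$ on $A$ and $x$ elsewhere. Let $z'$ equal $x$ on $A$ and $x'$ elsewhere.

Integrate $\nabla F$ along the parallel segments from $x$ to $z$ and from $z'$ to $x'$. By (1),

$$[F(z)-F(x)]-[F(x')-F(z')]\le\sum_{i\in A,\ j\notin A}a_{ij}|x_i'-x_i||x_j'-x_j|\le q^2\beta.$$

Optimality of $x'$ gives $F(x')\le F(z')$. Hence $\Delta\le F(z)-F(x)\le q^2\beta$, and $\rho$ is not deleted.

(b) Each set undergoes at most one pass, and the merging rule does not involve $c$. So for every set $U$ we may draw in advance the complete sequence of merges that its pass would make if no test failed. Call this sequence its *history*. It is independent of $c$ and $U_0$.

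Fix $U$ with $|U|=m$, and fix a history with clusters $A_\nu$, roots $\rho_\nu$, numbers $\beta_\nu$ and edges $(i_\nu,j_\nu)$. It has at most $m$ steps, and its probability is $\prod_\nu b_{i_\nu j_\nu}/\beta_\nu$.

*Step 1. The probability that all tests are passed.* Condition on $c_j$ for $j\notin U$. For $\xi\in\prod_{j\in U}S_j$, let $x(\xi)$ minimize $F$ over $S$ subject to $x_U=\xi$ and $x_j=u_j$ for $j\ge k$. These at most $(q+1)^m$ points do not depend on $c_U$, and $x^{k-1}$ is one of them.

Let $\Delta_\nu(\xi)$ be the $\nu$th test value computed at $x(\xi)$. Test values at $x^{k-1}$ are nonnegative. So if all tests are passed, then for some $\xi$,

$$0\le\Delta_\nu(\xi)\le q^2\beta_\nu\qquad\text{for all }\nu. \tag{5}$$

For fixed $\xi$, the value $\Delta_\nu(\xi)$ depends only on the $c_j$ with $j\in A_\nu$. As a function of $c_{\rho_\nu}$, it is the minimum of at most two functions. One has slopes at least $1$ and comes from raising the root coordinate. The other has slopes at most $-1$ and comes from lowering it. Given all other coefficients, the $\nu$th event in (5) therefore has probability at most $2q^2\beta_\nu$.

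After a cluster is merged into another, none of its elements is a root again. Hence $\rho_\nu\notin A_{\nu'}$ for $\nu'<\nu$, and we may integrate out the $c_{\rho_\nu}$ in reverse order. All tests are passed with probability at most

$$(q+1)^m(2q^2)^m\prod_\nu\beta_\nu.$$

The factors $\beta_\nu$ cancel against those in the probability of the history. Since $U\subseteq U_0$ has probability $p^m$,

$$\Pr(\text{PRUNE returns }U)\le\big(2pq^2(q+1)\big)^m\sum_{\text{histories}}\ \prod_\nu b_{i_\nu j_\nu}. \tag{6}$$

*Step 2. The number of histories with given edges.* The edges of a history form a forest on $U\cup\{k\}$. Mark the $\nu$th edge with its tail $i_\nu$ and with the number $|A_\nu|$. The marked forest determines the history. Indeed, the clusters containing a given index are nested, so the $\nu$th edge is the only one with tail in $A_\nu$ and number $|A_\nu|$.

At step $\nu$ there are $m-\nu+1$ ordinary clusters, so $|A_\nu|\le m/(m-\nu+1)$. Hence $\prod_\nu|A_\nu|\le m^m/m!\le e^m$. For positive integers $l_\nu$, the indicator of $\prod l_\nu\le e^m$ is at most $e^{2m}\prod l_\nu^{-2}$. Each forest therefore comes from at most

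$$2^me^{2m}(\pi^2/6)^m\le25^m$$

histories.

*Step 3. The sum over forests.* Every tree not containing $k$ has more than $L$ vertices, so there are at most $m/L$ such trees. Draw the forest as a rooted plane forest whose first root is $k$. There are at most $4^m$ unlabelled shapes with $m+1$ vertices.

For each shape, the other roots can be labelled in at most $n^{m/L}\le2^m$ ways. Summing the product of the edge weights over the remaining labels, from the leaves upward, gives at most $2^m$. The total weight over all sets $U$ of size $m$ and all forests is thus at most $16^m$.

Summing (6) over $U$, we conclude that

$$\Pr(|U|=m)\le\big(800\,pq^2(q+1)\big)^m\le2^{-m}.\qquad∎$$

**Proof of Theorem 4.1** Put

$$m_1=\Big\lceil2\kappa\ln\frac{12n}\delta\Big\rceil,\qquad T=\Big\lceil p^{-m_1}\ln\frac{3n}\delta\Big\rceil,\qquad m_2=\Big\lceil\log_2\frac{3nT}\delta\Big\rceil.$$

Start from $x^0$. At stage $k=1,\dots,n$, run PRUNE $T$ times from the current point, with independent random choices. Whenever the returned set has $|U|\le m_2$, examine all points of $S$ that agree with the current point outside $U\cup\{k\}$. At the end of the stage, move to the best point examined, if any.

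Since $T=(n/\delta)^{O(1)}$ and $m_2=O(\log(n/\delta))$, the running time is as claimed.

Consider the runs that the same random choices would produce from the true points $x^{k-1}$. Each of the following events has probability at most $\delta/3$.

- Some $|D_k|$ exceeds $m_1$. This follows from Lemma 4.2.
- For some $k$ with $|D_k|\le m_1$, none of the $T$ sets $U_0$ contains $D_k$. The probability is at most $n(1-p^{m_1})^T$.
- Some run returns more than $m_2$ indices. By Lemma 4.3(b), the probability is at most $nT2^{-m_2}$.

Suppose none of them occurs. If stage $k$ starts at $x^{k-1}$, then Lemma 4.3(a) shows that $x^k$ is examined. Every point examined has $x_j=u_j$ for $j>k$, so the stage ends at $x^k$. By induction the output is $x^n$. ∎

***Remark* 3** For rational quadratic $f$ and $\varphi=1$, the method is also polynomial in the bit model. Each comparison involving $c$ compares some $c^T(z-z')$, where $z\ne z'$ lie in $S$, with one of $2^{O(n)}$ numbers that do not depend on $c$. By a union bound, $O(n+\log(1/\delta))$ binary places of each $c_i$ decide all these comparisons, except with probability $\delta$.

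We next consider the mixed integer quadratic problem MIQP, in which $f(x)=\frac12x^TAx+l^Tx$ with $A$ symmetric, and $a_{ij}=|A_{ij}|$.

**Corollary 4.4** Fix $\lambda<1$ and $q$. Suppose that MIQP satisfies (2), that $r_j\le q$ for $j\in N$, and that $\varphi A_{ii}r_i\ge1$ for $i\in M$. Then a global minimizer can be found with probability at least $1-\delta$ using $(n/\delta)^{O(1)}$ operations and exact solutions of strictly convex quadratic programs over a box.

**Proof** Let $H$ be the matrix indexed by $M$ with diagonal entries $A_{ii}$ and off-diagonal entries $-a_{ij}$. The hypotheses give $Hr_M>a_{MN}r_N\ge0$ componentwise. So $H$ is a positive definite M-matrix, $H^{-1}\ge0$ entrywise, and $H^{-1}a_{MN}r_N\le r_M$. Since $y^TA_{MM}y\ge|y|^TH|y|$, the block $A_{MM}$ is positive definite.

Condition on $c_M$. For real $z$, let $y(z)$ minimize $f(y,z)+c_M^Ty$ over the box of the continuous variables, and let $\tilde f(z)$ be the minimum. Each $y_i(z)$ is the projection onto $[u_i,v_i]$ of an affine function of the other coordinates, with coefficients $-A_{ij}/A_{ii}$. Hence, componentwise,

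$$|y(z)-y(z')|\le H^{-1}a_{MN}|z-z'|.$$

By Danskin's theorem, $\nabla\tilde f(z)=\nabla_Nf(y(z),z)$. So $\tilde f$ satisfies (1) with the symmetric matrix $a_{NN}+a_{NM}H^{-1}a_{MN}$. This matrix satisfies (2) with the same $\lambda$, because $H^{-1}a_{MN}r_N\le r_M$. Apply Theorem 4.1 to $\tilde f(z)+c_N^Tz$. ∎

## 5 Sharpness of the threshold

Finally we show that the constant $1$ in Theorems 3.2 and 4.1 cannot be increased, under standard complexity assumptions. We use the bit model, in which an algorithm may read the binary digits of $c$.

**Theorem 5.1** Fix a rational $\lambda>1$. Consider the problems MINP with $S=\{0,1\}^n$, with $c_i$ uniform on $[-\frac12,\frac12]$, and with $f$ a rational quadratic satisfying (2) for $\varphi=1$. Suppose that a randomized polynomial time algorithm returns a global minimizer with probability at least $3/4$ for every such $f$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. A quasi-polynomial algorithm would likewise put NP in bounded-error quasi-polynomial time.

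**Proof** Let $G$ be a simple graph with $m$ vertices and edge set $E$. Computing its maximum cut size $\mathrm{mc}(G)$ is NP-hard [18]. Put $\eta=(\lambda-1)/m$ and $\ell=\lceil(160m/\eta)^2\rceil$.

Give each vertex $v$ a block of $\ell$ binary variables. Let $y_v\in[-\frac12,\frac12]$ be their mean minus $\frac12$, and define

$$f(x)=\ell\Big(-\frac12\sum_vy_v^2+\eta\sum_{vw\in E}y_vy_w\Big).$$

The Hessian entries are $-1/\ell$ within a block and $\eta/\ell$ between adjacent blocks. The absolute row sums are at most $1+m\eta=\lambda$, so (2) holds.

Let $c_{(1)}\le\dots\le c_{(\ell)}$ be the coefficients in block $v$. Put

$$\tau_j=\frac{j-1/2}{\ell}-\frac12,\qquad\zeta_v=\frac1\ell\sum_j|c_{(j)}-\tau_j|.$$

The variable $c_{(j)}$ has mean $j/(\ell+1)-\frac12$, which is within $1/(2\ell)$ of $\tau_j$. Its variance is at most $1/(4\ell)$. Hence $\mathbb E\zeta_v\le\ell^{-1/2}$. By Markov's inequality, $\sum_v\zeta_v\le\eta/8$ with probability at least $0.95$.

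If block $v$ contains $k=\ell(y_v+\frac12)$ ones, its least possible linear cost is $\sum_{j\le k}c_{(j)}$. This differs by at most $\ell\zeta_v$ from

$$\sum_{j\le k}\tau_j=\ell\Big(\frac{y_v^2}2-\frac18\Big).$$

The terms $y_v^2$ thus cancel against those in $f$. The remaining function $\sum_{vw\in E}y_vy_w$ is multilinear, so it is minimized at a point of $\{\pm\frac12\}^m$. Therefore

$$\Big|\frac1\ell\min_SF+\frac m8-\frac\eta4\big(|E|-2\,\mathrm{mc}(G)\big)\Big|\le\sum_v\zeta_v.$$

Consecutive values of $\mathrm{mc}(G)$ change the last term inside the absolute value by $\eta/2$. Run the assumed algorithm, generating the digits of $c$ by coin tosses, and evaluate $F/\ell$ at its output to within $\eta/16$. This determines $\mathrm{mc}(G)$ with probability at least $0.7$. Since $n=m\ell$ is polynomial in $m$, both assertions follow. ∎

***Remark* 4** Encoding a cut by blocks near a phase transition follows the approach of Sly [12]. Complete blocks were used for Ising sampling in [19]. Theorems 4.1 and 5.1, together with Remark 3, settle the complexity of the binary quadratic class above for every fixed $\lambda\ne1$. The case $\lambda=1$ is not decided here. For general continuous variables or growing integer ranges, we have proved only the quasi-polynomial bound of Theorem 3.2.
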